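# Trust Observations Needed for Nash Equilibrium Seeking under Impersonation: A log log N Law for Known Reliable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many stochastic trust observations are needed to reach the exact Nash equilibrium of a strongly monotone aggregative game on a directed network. Players know their legitimate neighbors by name, and each link may be impersonated by a bounded number of malicious players. Communication and computation are unrestricted. For every network known to the players, the least failure probability of any algorithm is bounded above and below by one linear program over the cuts, evaluated at two noise levels.

Consider next the networks that stay strongly connected with probability at least 1/2 under independent link failures of a fixed rate. For a fixed trust gap, the worst-case number of observations per neighbor is $\Theta(\min\{\Delta,\ln\ln N\})$ if the network is known, and $\Theta(\min\{\Delta,\ln N\})$ if it is not. Here $N$ is the number of legitimate players and $\Delta$ bounds the imbalance of the network. The leading constant of the $\ln\ln N$ law is found exactly. Classifying all neighbors, in contrast, takes $\Omega(\ln N)$ observations on every network. The proposed algorithm converges linearly without restarts, but its messages may be exponentially long.

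## I. INTRODUCTION

In an aggregative game, each player's cost depends on its own strategy and on a sum over all players. Distributed Nash equilibrium (NE) seeking estimates this sum through messages between neighbors [2], so a single false neighbor can mislead the whole population.

Physical signals offer a defense that needs no cryptography. Wireless fingerprints give noisy evidence on whether a transmitter is spoofed [3]. Such trust observations have been used for consensus [4], for learning trust on digraphs [5], and for optimization [6]. The exact convergence results in these works rest on a random time after which every neighbor is classified correctly. The bounds on this time grow logarithmically with the number of links. Crowd vetting [7] removes the growth when adjacent agents have many legitimate neighbors in common.

Guo, Wang, Liu and Liu [1] bring the framework to aggregative games on unbalanced digraphs with heterogeneous trust. They also state that the classification time is independent of the number of players. Proposition 1 below shows that this statement fails. The underlying question remains, because the players want an equilibrium rather than a classification. *Must the number of trust observations needed for the NE grow with the population, and does the imbalance of the network matter?*

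Related problems arise in Byzantine communication. Flooding along paths [8] and simulation arguments [9] are classical, as is the condition that no two admissible fault sets cover a cut [10]. Random Byzantine faults have been studied on particular networks [11], [12]. With signatures, the optimal error exponent of Byzantine inference on a fixed network is given in [13]. These results do not describe the dependence on $N$ for general digraphs.

This paper answers the question for impersonation attacks, in which a malicious player presents the name of a legitimate neighbor. Trust observations are budgeted separately from messages, which is appropriate when independent physical measurements are scarce. The main contributions are as follows.

1. On every known network, with heterogeneous trust gaps, the optimal failure probability is bounded on both sides by a covering linear program (Theorem 2). For a common gap, the required number of observations equals, up to constants, one plus the logarithm of the inverse fractional expectation threshold of the cuts.
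2. On networks that tolerate random link failures, the dependence on $N$ and $\Delta$ is determined up to constants (Theorem 3). Unlike [7], no common neighbors are needed. The number of observations is bounded on balanced networks. On strongly unbalanced ones, its worst-case order is $\ln\ln N$ if the network is known and $\ln N$ otherwise.
3. The upper bounds are attained without classifying all neighbors (Theorem 1). Unlike [1], the algorithm never restarts, and on its success event it reproduces the centralized projected gradient iterates.

The proofs borrow three tools: the Park–Pham theorem [15], a spectral argument of Li [16], and the random-cluster comparison inequality [17].

**Notation.** $P_\Omega$ is the Euclidean projection and $z^+=\max\{z,0\}$. For a vector $b$ indexed by links and a set $U$ of links, $b^U=\prod_{e\in U}b_e$. Functions of such vectors act entrywise, and a scalar stands for a constant vector. The symmetric difference of sets is $\triangle$.

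## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Aggregative games with malicious players

The legitimate players form $\mathcal L=\{1,\dots,N\}$, where $N\ge2$. Player $i$ chooses $x_i\in\Omega_i$ to minimize $f_i(x_i,\sigma(x))$, where $\sigma(x)=\sum_j\phi_j(x_j)\in\mathbb R$. The data $f_i,\phi_i,\Omega_i$ are private. Let $G_i(x_i,\sigma(x))$ be the gradient of this cost in $x_i$, and let $G(x)$ stack these gradients.

**Assumption 1.** Each $\Omega_i$ is nonempty, compact and convex. Each cost is continuously differentiable and convex in the player's own strategy. On $\Omega=\prod_i\Omega_i$, the map $G$ is $\mu$-strongly monotone and $L_1$-Lipschitz, with $\mu,L_1$ known. Each $G_i(x_i,\cdot)$ is $L_2$-Lipschitz on $\mathbb R$.

Put $\alpha=\mu/L_1^2$ and $\rho=\sqrt{1-\mu^2/L_1^2}$. Then $x\mapsto P_\Omega[x-\alpha G(x)]$ is a $\rho$-contraction, and its fixed point is the unique NE $x^*$.

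The players communicate in synchronous rounds over a strongly connected digraph $\mathcal G=(\mathcal L,\mathcal E)$. For a nonempty proper subset $R\subset\mathcal L$, the *cut* $\partial R$ is the set of links entering $R$. Let $u(b)$ be the probability that strong connectivity is lost when each link $e$ is deleted independently with probability $b_e$. Equivalently, $u(b)$ is the probability that the deleted links contain a cut.

**Definition 1.** The network is *$\eta$-reliable* if $u(\eta)\le1/2$. Its *imbalance is at most $\Delta$* if its links can be given weights in $[1,\Delta]$ so that every player has equal incoming and outgoing weight.

Undirected networks, and all networks with equal in- and out-degrees at each player, have imbalance 1.

**Assumption 2.** For each link $e=(j,i)$, player $i$ hears at most $\kappa+1$ transmitters that claim to be $j$, where $\kappa\ge1$. These are the *ports* of $e$, listed in arbitrary order. Exactly one port is genuine. The others are malicious players, who collude and send arbitrary messages. They know the game, the network, the algorithm, all trust observations and all messages, including those of the current round.

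With *local knowledge*, a player knows $N$, $\kappa$ and the names of its legitimate in- and out-neighbors. On a *known network*, it also knows $\mathcal G$.

### B. Trustworthiness values

**Assumption 3.** Every port $c$ yields $t\ge1$ observations $\tau_{c,1},\dots,\tau_{c,t}\in[0,1]$ to its receiver. All observations are independent. On link $e$, their means are at least $\frac12+\gamma_e$ for the genuine port and at most $\frac12-\gamma_e$ for the others. The bounds $\gamma_e\in(0,\frac12)$ are known.

Define
$$\beta_c=\sum_{s=1}^t\Big(\tau_{c,s}-\frac12\Big),\qquad r_e=\frac{1-2\gamma_e}{1+2\gamma_e},\qquad C_e=-\ln(1-4\gamma_e^2).$$
A *common gap* means that all $\gamma_e$ equal $\gamma$. The actual means may still differ between links. A common gap is always assumed under local knowledge.

An algorithm, possibly randomized, *fails* if its strategies $x_k$ do not converge to $x^*$. Its failure probability is the supremum over games, port arrangements, observation laws and attacks allowed by Assumptions 1–3. Let $\mathrm{err}_t(\mathcal G)$ be the infimum of this probability over algorithms that know $\mathcal G$.

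**Problem 1.** Find the least $t$ for which failure probability $\delta$ is achievable, as a function of the network and of what the players know about it.

**Definition 2** ([14]). A *cover* is a nonnegative function $g$ on nonempty sets of links such that $\sum_{U\subseteq S}g(U)\ge1$ for every cut $S$. Set
$$\Psi(b)=\min_{g\text{ a cover}}\ \sum_U g(U)\,b^U. \tag{1}$$

The function $\Psi$ is nondecreasing, and $\Psi(sb)\le s\Psi(b)$ for $0\le s\le1$. The following is [15, Theorem 1.1], applied to a ground set of at most $N^2$ links.

**Lemma 1** (Park–Pham). There is a universal constant $K$ with the following property. Let $\mathcal U$ be a nonempty family of link sets that is closed under supersets. Suppose that a random set, containing each link independently with probability $\eta$, lies in $\mathcal U$ with probability at most 1/2. Then there is a family $\mathcal H$ of nonempty link sets such that every member of $\mathcal U$ contains a member of $\mathcal H$, and
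$$\sum_{U\in\mathcal H}q^{|U|}\le\frac12,\qquad q=\frac{\eta}{K\ln N}.$$

## III. RESILIENT NE SEEKING ALGORITHM

This section presents an algorithm that compares global explanations of the received messages.

The *record* of player $j$ consists of $\phi_j(x_{j,k})$, its list of incoming links, and the values $\beta_c$ of their ports. Records are flooded for $N-1$ rounds. In each round, a player sends its record together with the messages it received in the previous round, labeled by port. Afterwards, for any directed path ending at $i$ and any choice of one port per link of that path, player $i$ can look up an alleged record of the first player. This record is correct if all chosen ports are genuine. Malformed entries are treated as missing.

An *explanation* at $i$ assigns a record to each player and selects one port $c_e$ on each link listed in these records. It must meet two conditions.

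1. The listed links form a strongly connected digraph, which equals $\mathcal G$ if the network is known.
2. Along every path of this digraph ending at $i$, including the trivial path, the record looked up through the selected ports is the assigned one.

There are finitely many explanations, and the truth is one of them. The *cost* of an explanation is computed from its own records:
$$Z=\sum_Ug(U)\,w^U,\qquad w_e=\sum_{c\ne c_e}r_e^{\,\beta_{c_e}-\beta_c}, \tag{2}$$
where $c$ ranges over the ports of $e$. One of three rules for $g$ is fixed in advance:

- **Rule M** (known network): $g$ is a fixed cover of $\mathcal G$.
- **Rule L1** (local knowledge): $g$ is the indicator of the cuts of the explanation's digraph.
- **Rule L2** (local knowledge): $g$ is the indicator of its single links.

**Algorithm 1.** Start from any $x_0\in\Omega$. At iteration $k=0,1,\dots$, each player $i$ does the following.

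1. Flood the records for $N-1$ rounds.
2. Choose an explanation of least cost, and sum its values of $\phi_j$ to obtain $\hat\sigma_{i,k}$.
3. Set $x_{i,k+1}=P_{\Omega_i}[x_{i,k}-\alpha G_i(x_{i,k},\hat\sigma_{i,k})]$.

**Theorem 1.** Let Assumptions 1–3 hold. Let $g$ be the function that the chosen rule assigns to $\mathcal G$, and put $b_e=\kappa e^{-C_et}$. With probability at least $1-\sum_Ug(U)b^U$, Algorithm 1 satisfies
$$\|x_k-x^*\|\le\rho^k\|x_0-x^*\|\qquad\text{for all }k,$$
whatever the malicious players send.

The proof relies on the following lemma.

**Lemma 2.** If two explanations at $i$ assign different records to some player $j$, their costs satisfy $ZZ'\ge1$.

*Proof.* Call a link *shared* if it belongs to both digraphs and both explanations select the same port on it. Let $R$ be the set of players with a path of shared links to $i$. Then $i\in R$. By condition 2, the two explanations assign the same records to the players of $R$. Hence $j\notin R$, and $S=\partial R$ is a cut of both digraphs, with the same trustworthiness values on its ports.

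No link of $S$ is shared, since otherwise its tail would lie in $R$. So the explanations select different ports $c,c'$ on each $e\in S$, and
$$w_ew'_e\ge r_e^{\beta_c-\beta_{c'}}\,r_e^{\beta_{c'}-\beta_c}=1.$$
Under each rule, $\sum_{U\subseteq S}\sqrt{g(U)g'(U)}\ge1$. The Cauchy–Schwarz inequality gives
$$ZZ'\ge\Big(\sum_{U\subseteq S}\sqrt{g(U)g'(U)\,w^Uw'^{\,U}}\Big)^2\ge1.\qquad\blacksquare$$

*Proof of Theorem 1.* The cost $Z$ of the true explanation depends only on the trust observations. It is the same for all players and all iterations. By convexity, a genuine observation satisfies
$$\mathbb E\,r_e^{\tau}\le1-(1-r_e)(\tfrac12+\gamma_e)=1-2\gamma_e.$$
Likewise, a malicious observation satisfies $\mathbb E\,r_e^{-\tau}\le1+2\gamma_e$. Independence gives $\mathbb Ew_e\le\kappa(1-4\gamma_e^2)^t=b_e$, and therefore
$$\mathbb P\{Z\ge1\}\le\mathbb EZ\le\sum_Ug(U)b^U.$$
If $Z<1$, a least-cost explanation has $Z'\le Z$, so $ZZ'<1$. By Lemma 2 its records are true. Thus $\hat\sigma_{i,k}=\sigma(x_k)$ for all $i$ and $k$, and the contraction applies. $\blacksquare$

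Suppose that $\mathcal G$ is known and $\eta$-reliable, with a common gap. Apply Lemma 1 to the link sets containing a cut, and let $g$ be the indicator of $\mathcal H$. If $b\le q$, then $\mathbb EZ\le b/(2q)$. If $b>q$, any probability is at most $b/q$. In both cases,
$$\mathbb P\{Z\ge1\}\le K\kappa\,e^{-Ct}\,\frac{\ln N}{\eta}. \tag{3}$$

**Remark 1.** Suppose that, after deletion at rate $\eta$, all distances are at most $d$ with probability at least 1/2. Then (3) holds with only $d$ rounds per iteration. Restrict condition 2 to paths of length at most $d$, and apply Lemma 1 to the sets whose deletion makes some distance exceed $d$. In Lemma 2, let $R$ consist of the players within distance $d$ of $i$ along shared links, and let $S$ consist of the unshared links with head in $R$. Deleting $S$ leaves no path of length at most $d$ from $j$ to $i$, so the proof is unchanged.

Large networks of bounded degree are not $\eta$-reliable. For mean-type aggregates, a weaker pairwise condition still yields an approximate NE.

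**Corollary 1.** Let Assumptions 1–3 hold on a known network with a common gap, and let $|\phi_j|\le1/N$. Suppose that, for every ordered pair $(j,i)$, some path from $j$ to $i$ survives deletion at rate $\eta$ with probability at least 1/2. Then a variant of Algorithm 1 satisfies
$$\frac{\mathbb E\|x_k-x^*\|^2}{N}\le2\rho^{2k}\frac{\|x_0-x^*\|^2}{N}+\frac{8\alpha^2L_2^2}{(1-\rho)^2}\cdot\frac{K\kappa e^{-Ct}\ln N}{\eta}.$$

*Proof.* The cut in Lemma 2 separates $j$ from $i$. So player $i$ may decode each $\phi_j$ separately, using the family that Lemma 1 provides for the sets separating $j$ from $i$. It clips the result to $[-1/N,1/N]$.

Let $\xi_i$ be the fraction of $j$ for which the corresponding true cost is at least 1. Then $|\hat\sigma_{i,k}-\sigma(x_k)|\le2\xi_i$ for all $k$. Hence
$$\|x_{k+1}-x^*\|\le\rho\|x_k-x^*\|+2\alpha L_2\|\xi\|.$$
Iterate this inequality, square it, and use $\xi_i^2\le\xi_i$. The bound (3) holds for each pair, so it bounds $\mathbb E\xi_i$. $\blacksquare$

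## IV. LIMITS OF RESILIENT NE SEEKING

This section proves lower bounds for all algorithms. They all use one instance, in which each link has exactly one malicious port and the observations are Bernoulli with means $\frac12\pm\gamma_e$.

Let $Y_e$ be the pair consisting of the genuine and the malicious observation sequences of link $e$, in that order. Let $\lambda_e$ be its law. Write $\bar y$ for the *swapped* pair, and put $\bar\lambda_e(y)=\lambda_e(\bar y)$. If $s(y)\in[-t,t]$ is the first sum minus the second, then $\bar\lambda_e(y)=r_e^{2s(y)}\lambda_e(y)$. In particular,
$$\lambda_e\ge r_e^{2t}\,\bar\lambda_e. \tag{4}$$
A link is *tied* if $s(Y_e)=0$. Swapping on ties preserves $\lambda_e$. A tie has probability
$$\epsilon_e=\sum_{l=0}^t\binom tl^2\Big(\frac14-\gamma_e^2\Big)^t=\binom{2t}t4^{-t}e^{-C_et}\ge\frac{e^{-C_et}}{2\sqrt t}. \tag{5}$$

### A. The classification of players

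**Proposition 1.** For a common gap, on any network, every algorithm has an instance on which it identifies all genuine ports with probability at most $\exp(-N\epsilon/2)$.

*Proof.* Order the ports of each link uniformly at random, and let every malicious port echo the genuine message. The players' views then depend on the order only through the observations. Given the views, the orders on the tied links are independent and uniform. So the success probability is at most $(1-\epsilon/2)^{|\mathcal E|}$, and $|\mathcal E|\ge N$. $\blacksquare$

**Remark 2.** By (5), classification with a fixed success probability needs $t\ge(1-o(1))\ln N/C$. Hence the $N$-independent bound of [1, Theorem 2] cannot hold as stated. Its proof omits the sum over the link that is classified last.

### B. The optimal failure probability on a given network

**Theorem 2.** Under Assumptions 1–3, for every known network, all gaps $\gamma_e$ and every $t\ge1$,
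$$\max\left\{\frac{\Psi(r^{2t})}{2+2\Psi(r^{2t})},\ \frac12\,u\Big(\frac{e^{-Ct}}{2\sqrt t}\Big)\right\}\ \le\ \mathrm{err}_t(\mathcal G)\ \le\ \Psi(\kappa e^{-Ct}).$$

Two lemmas are needed. A *world* is a pair $(\mathcal G,Y)$. Two worlds are *confusable* if some nonempty proper subset $R\subset\mathcal L$ has the following properties:

- Its players have the same prior knowledge in both worlds.
- $Y'_e=\bar Y_e$ on $\partial R$.
- $Y'_e\in\{Y_e,\bar Y_e\}$ on the links inside $R$.

**Lemma 3.** Consider two jointly distributed random worlds. In each, given its network, let the observations have law $\prod_e\lambda_e$. Suppose that, with probability at least $\pi$, the worlds are confusable and both networks belong to a class $\mathbb G$. Then every algorithm has failure probability at least $\pi/2$ on some network in $\mathbb G$.

*Proof.* For $a\in[\frac12,1]^N$, take
$$\Omega_i=[0,1],\qquad \phi_i(x_i)=x_i/N,\qquad f_i=\tfrac12x_i^2-a_ix_i+\tfrac12x_i\sigma.$$
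Assumption 1 holds with $\mu=1$ and $L_1=2$. The NE is
$$x_i^*=\frac{2N}{2N+1}\Big(a_i-\frac{\sum_ja_j}{3N+1}\Big).$$

In world 1, draw $a$ and the port orders uniformly. If the worlds are not confusable, do the same independently in world 2. Otherwise fix a set $R$ as in the definition. In world 2, keep $a_i$ and the private coins of each $i\in R$. On links with head in $R$, order the ports so that the receiver sees the same observations as in world 1, with the genuine port reversed on $\partial R$. Draw everything else afresh. In each world, the game and the orders are then uniform and independent of the network and of $Y$.

For confusable worlds, run one copy of each player of $R$ and two copies of every other player, one per world. On a link of $\partial R$, the port that is genuine in world $m$ carries the messages of copy $m$ of the tail. On every other link, both ports carry the messages of the tail in the receiver's world.

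The players of $R$ together with the copies of world $m$ form an admissible execution in world $m$. Indeed, its malicious players can sample the other world from its conditional law. They can then simulate the other copies, whose inputs come from each other and from $R$.

A player $i\in R$ produces the same strategies in both executions. Its two equilibrium values differ almost surely, because $a$ was redrawn outside $R$. So at least one execution fails. Thus, in one of the worlds, the network lies in $\mathbb G$ and the algorithm fails with probability at least $\pi/2$. Averaging over the network, the game and the orders proves the claim. $\blacksquare$

**Lemma 4.** Let $F$ contain each link independently with probability $p_e\in(0,\frac12)$, and put $b_e=p_e/(1-p_e)$. If no two members of a family $\mathcal F$ have a symmetric difference containing a cut, then
$$\mathbb P\{F\in\mathcal F\}\le\frac1{1+\Psi(b)}.$$

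*Proof.* The first step is the usual compression [18]. For a link $e$, replace each member $X\ni e$ by $X\setminus\{e\}$, unless that set is already a member. The probability of the family does not decrease.

The hypothesis is also preserved. Take two members $X,X'$ of the new family. If they agree at $e$, then $X\triangle X'$ is contained in the symmetric difference of their originals. If $e\in X\setminus X'$, then both $X$ and $X\setminus\{e\}$ were members. One of them differs at $e$ from the original of $X'$, which gives the same symmetric difference.

By repetition, we may assume that $\mathcal F$ is closed under subsets. Then no union $X\cup X'$ of members contains a cut, since $X\cup X'=X\triangle(X'\setminus X)$.

The second step is Li's spectral argument [16], written here for unequal probabilities. Define
$$\chi_e(F)=\frac{1_{e\in F}-p_e}{\sqrt{p_e(1-p_e)}}.$$
The products $\chi^U$ form an orthonormal basis. Let $h$ be the indicator of $\mathcal F$, and put $\hat h(U)=\mathbb E[h\chi^U]$. Let $z=\hat h(\emptyset)=\mathbb P\{F\in\mathcal F\}$, which we may assume positive.

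Let $F'$ be an independent copy of $F$. If $e\notin F\cup F'$, then $\chi_e(F)\chi_e(F')=b_e$. So for every cut $S$,
$$0=\mathbb E\Big[h(F)h(F')\prod_{e\in S}\Big(1-\frac{\chi_e(F)\chi_e(F')}{b_e}\Big)\Big]=\sum_{U\subseteq S}(-1)^{|U|}\frac{\hat h(U)^2}{b^U}.$$
The empty set contributes $z^2$. It follows that $g(U)=\hat h(U)^2/(z^2b^U)$, for $U\neq\emptyset$, is a cover. Parseval's identity gives $\Psi(b)\le(z-z^2)/z^2$, which is the claim. $\blacksquare$

*Proof of Theorem 2.* The upper bound is Theorem 1 with an optimal cover.

For the bound involving $u$, obtain $Y'$ from $Y$ by swapping all tied links. The worlds are confusable whenever the tied links contain a cut. Apply (5) and Lemma 3.

For the bound involving $\Psi$, define $p_e$ by $p_e/(1-p_e)=r_e^{2t}$. By (4),
$$\lambda_e^+=\frac{(1-p_e)\lambda_e-p_e\bar\lambda_e}{1-2p_e}$$
is a probability law, and $\lambda_e=(1-p_e)\lambda_e^++p_e\bar\lambda_e^+$. Thus $Y$ can be generated by drawing $V\sim\prod_e\lambda_e^+$ and swapping it on an independent set $F$ distributed as in Lemma 4.

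Call $(X,X')$ *conflicting* if $X\triangle X'$ contains a cut. Consider the symmetric nonnegative measures on conflicting pairs whose marginal is at most the law of $F$, and take one of largest total mass. The sets at which its marginal is strictly smaller than the law of $F$ contain no conflicting pair, since otherwise mass could be added. By Lemma 4, the total mass is at least $\Psi(r^{2t})/(1+\Psi(r^{2t}))$.

Complete this measure on the diagonal to a coupling $(F,F')$. Swap the same $V$ on $F$ and on $F'$. Conflicting pairs give confusable worlds, and Lemma 3 finishes the proof. $\blacksquare$

For a common gap, let $q_f$ be the largest scalar with $\Psi(q_f)\le1/2$. This is the fractional expectation threshold [14] of the cuts. Let $p_c$ solve $u(p_c)=1/2$.

**Corollary 2.** Fix a common gap $\gamma$, a bound $\kappa$ and $\delta\in(0,\frac16)$. On every known network, the least $T\ge1$ with $\mathrm{err}_T(\mathcal G)\le\delta$ satisfies
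$$\frac{\ln(1/q_f)}{2\ln(1/r)}\le T\le\Big\lceil\frac{\ln(1/q_f)+\ln(\kappa/\delta)}{C}\Big\rceil$$
and
$$\ln\frac1{p_c}-\ln(2\sqrt T)\le CT\le\ln\frac1{p_c}+\ln\ln N+O(1).$$
The implied constant does not depend on the network.

*Proof.* Since $\delta<1/6$, Theorem 2 forces $\Psi(r^{2T})<1/2$ and $u(e^{-CT}/(2\sqrt T))<1/2$. This gives both lower bounds. The upper bounds follow from $\Psi(\delta q_f)\le\delta$ and from (3) with $\eta=p_c$. $\blacksquare$

### C. The dependence on the number of players

Let $\mathbb G(N,\Delta)$ be the class of $\eta$-reliable networks with $N$ players and imbalance at most $\Delta$. Let $T^{\rm map}$ be the least $t\ge1$ such that $\mathrm{err}_t(\mathcal G)\le\delta$ throughout this class. Let $T^{\rm loc}$ be the least $t\ge1$ for which one algorithm with local knowledge has failure probability at most $\delta$ throughout the class.

**Theorem 3.** Let Assumptions 1–3 hold with a common gap. Fix $\gamma,\eta\in(0,\frac12)$, $\kappa\ge1$ and $\delta\in(0,\frac16)$. For all large $N$ and all $\Delta\ge1$, with constants depending only on $\gamma,\eta,\kappa,\delta$:

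1. $T^{\rm loc}=\Theta(\min\{\Delta,\ln N\})$.
2. $T^{\rm map}=\Theta(\min\{\Delta,\ln\ln N\})$.
3. There is a constant $c_0$ such that, if $\Delta\ge c_0\ln\ln N$, then
$$T^{\rm map}=\frac{\ln\ln N}{-\ln(1-4\gamma^2)}+O(\ln\ln\ln N).$$

The first of the next two lemmas is a consequence of the random-cluster comparison inequality [17]. Its short proof is included.

**Lemma 5.** Let $\mathrm{cr}(R)$ count the links between $R$ and its complement, in both directions. On an $\eta$-reliable network,
$$\sum_{\emptyset\ne R\subsetneq\mathcal L}(\eta/2)^{\mathrm{cr}(R)}\le2.$$

*Proof.* Delete links independently at rate $\theta=\eta/2$, and let $J$ be the number of remaining components, ignoring directions. Since $2^J$ counts the unions of components, $\mathbb E2^J$ equals 2 plus the displayed sum.

Reweight the law by $2^J/\mathbb E2^J$, and call the result $\mathbb P'$. Deleting one link raises $J$ by at most one. So under $\mathbb P'$, given all other links, a link is deleted with probability at most $2\theta/(1+\theta)\le\eta$. Revealing links one at a time shows that the deleted set is dominated by independent deletion at rate $\eta$. Therefore
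$$\tfrac12\le\mathbb P'\{J=1\}\le\frac2{\mathbb E2^J},$$
and $\mathbb E2^J\le4$. $\blacksquare$

**Lemma 6.** Let $Y\sim\lambda$, and let $H$ be an independent bit with $\mathbb P\{H=1\}=\zeta\le r^{2t}/2$. Two copies of $(H,Y)$ can be coupled so that $Y'=Y$ when $H=H'=0$, and $Y'=\bar Y$ otherwise.

*Proof.* For each $y$, give mass $\zeta\lambda(y)$ to each of the outcomes $(1,y;0,\bar y)$ and $(0,\bar y;1,y)$. Give mass $(1-\zeta)\lambda(y)-\zeta\lambda(\bar y)$ to $(0,y;0,y)$. This mass is nonnegative by (4), and both marginals are correct. $\blacksquare$

*Proof of Theorem 3.*

**Upper bounds.** Put $b=\kappa e^{-Ct}$. Rule L2 fails with probability at most $N^2b$, so $T^{\rm loc}=O(\ln N)$. Inequality (3) gives $T^{\rm map}\le\ln\ln N/C+O(1)$.

Under balancing weights, the weight entering any set $R$ equals the weight leaving it. Hence $\mathrm{cr}(R)\le(1+\Delta)|\partial R|$. Suppose that
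$$t\ge\frac{\ln(2\kappa/\delta)+(1+\Delta)\ln(2/\eta)}{C}. \tag{6}$$
Then $b^{|\partial R|}\le\frac\delta2(\eta/2)^{\mathrm{cr}(R)}$ for every $R$. By Lemma 5, Rule L1 fails with probability at most $\delta$. So $T^{\rm map}\le T^{\rm loc}=O(\Delta)$.

**Lower bounds.** Since $t\ge1$, we may assume $\Delta\ge2$.

*Step 1: the network.* Put
$$n=\lfloor N^{1/5}\rfloor,\qquad D=\Big\lceil\frac{\ln N}{\ln(1/\eta)}\Big\rceil,\qquad m=\Big\lceil\frac{2D}{\Delta}\Big\rceil .$$
Join two sites $A$ and $B$ by $2n$ internally disjoint chains of sites. Consecutive sites of a chain form a *step*. Every step has $D$ backward links, directed toward $A$, and some forward links, directed toward $B$.

- There are $n$ *thick* chains. Each has $n$ steps, with $m$ forward links per step.
- There are $n$ *thin* chains. Each has $\ell=O(\ln N)$ steps, with at most one forward link per step. They are specified in Steps 4 and 5.

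There are $O(N^{2/5})$ sites, each incident to $O(N^{1/5}\ln N)$ links. Make every site a complete digraph on at least $\sqrt N$ players, with $N$ players in total. Attach all potential links between sites to distinct players, fixed in advance.

*Step 2: imbalance and reliability.* In a thick step, give the backward links weight 1 and the forward links weight $2D/m\in[1,\Delta]$. The net flow is $D$ toward $B$. In a thin step with a forward link, give that link weight 1 and the backward links weight $1+1/D$. In a thin step without one, give the backward links weight 1. In both cases the net flow is $D$ toward $A$. Thus every site is balanced.

Within a site of $s$ players, let $z_v$ be the net external weight entering player $v$. Then $|z_v|\le\Delta$ and $\sum_vz_v=0$. Give the link $(v,v')$ the weight $1+(z_v-z_{v'})^+/s$, which is at most $\Delta$. The net internal flow out of $v$ is then $z_v$. So the imbalance is at most $\Delta$.

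Now delete links at rate $\eta$. With probability $1-o(1)$, every site remains strongly connected, because each ordered pair in it has at least $\sqrt N-2$ disjoint two-link routes. With probability $1-o(1)$, every step also keeps a backward link, because $\eta^D\le1/N$. On these events, the network is strongly connected as soon as one thin chain keeps a forward link in every step.

*Step 3: breaks.* We couple two worlds chain by chain, taking $Y'=Y$ on all backward and internal links. A step is a *break* if the following hold:

- Its forward links, if any, are all swapped between the worlds.
- The forward links between it and $B$ are each equal or swapped.

Suppose that every chain has a break, and choose one per chain. Let $R$ consist of $B$ and all sites between a chosen break and $B$. Then $\partial R$ is exactly the set of forward links of the chosen breaks. So the worlds are confusable, provided that $R$ has the same prior knowledge in both.

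On the thick chains, swap all tied forward links. By (5), $\ln(1/\epsilon)\le(C+1)t$. Also $m=O(\ln N/\min\{\Delta,\ln N\})$. Hence there is a constant $c_1>0$ such that $\epsilon^m\ge N^{-1/10}$ whenever
$$t\le c_1\min\{\Delta,\ln N\}. \tag{7}$$
A step whose forward links are all tied is a break. So all thick chains have a break, except with probability $n\exp(-nN^{-1/10})=o(1)$.

*Step 4: known network.* Give each thin step one forward link, and take
$$\ell=\Big\lfloor\frac{\ln N}{10\ln(1/(1-\eta))}\Big\rfloor .$$
A thin chain keeps all its forward links with probability at least $N^{-1/10}$. Some thin chain therefore does so with probability $1-o(1)$, and the network lies in $\mathbb G(N,\Delta)$.

In each thin chain, consider the forward link entering $B$. Let $H=1$ if none of the other $\ell-1$ forward links is tied, so that $\zeta=(1-\epsilon)^{\ell-1}$. Suppose that
$$t\le(\ln\ln N-2\ln\ln\ln N)/C. \tag{8}$$
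Then (5) gives $(\ell-1)\epsilon=\Omega((\ln\ln N)^{3/2})$, while $t=O(\ln\ln N)$. Hence $\zeta\le r^{2t}/2$ for large $N$. Apply Lemma 6 to $H$ and the link entering $B$, independently for each chain.

- If $H=H'=0$, draw the other forward links in world 1 conditionally on $H=0$, and swap their ties to obtain world 2. A tied one among them is a break.
- Otherwise the step entering $B$ is a break. Draw the other forward links in each world conditionally on that world's bit.

Both worlds have the correct law, and every thin chain has a break. Under (7) and (8), Lemma 3 gives $\mathrm{err}_t\ge\frac12-o(1)>\delta$. This proves statement 2. It also proves statement 3, with $c_0=1/(c_1C)$.

*Step 5: local knowledge.* Take $\ell=2$. In each thin chain, the forward link entering $B$ is always present. The forward link leaving $A$ is present exactly when $H=1$, where the bits $H$ are independent with $\zeta=N^{-1/10}$. The number of complete thin chains tends to infinity in probability. So the network lies in $\mathbb G(N,\Delta)$ with probability $1-o(1)$.

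For a small constant $c_2>0$ and $t\le c_2\ln N$, we have $\zeta\le r^{2t}/2$. Apply Lemma 6 in each thin chain, and draw the observations on the optional links independently.

- If $H=H'=0$, the step leaving $A$ has no forward link in either world, and it is a break.
- Otherwise choose the step entering $B$ as the break.

An optional link that is present in either world has both ends outside $R$. So the players of $R$ have the same local knowledge in both worlds. Under (7), Lemma 3 again gives failure probability at least $\frac12-o(1)$. This proves statement 1. $\blacksquare$

**Remark 3.** The thin chains explain the double logarithm. Crashes are survived if one of many paths of length about $\ln N$ stays intact. Under impersonation, a malicious player can claim that its own path is the intact one. The receiver gains little until a typical path is free of ambiguous links, which requires $e^{-Ct}$ to be roughly $1/\ln N$.

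## V. NUMERICAL ILLUSTRATION

The bounds can be evaluated directly. Take $\gamma=0.2$, $\kappa=1$, $\eta=0.4$ and $\delta=0.01$. By (6), 49 observations per port suffice on every $\eta$-reliable undirected network, of any size, with local knowledge only. The exact NE is then reached with probability at least 0.99.

With the same 49 observations and $N=10^6$, Proposition 1 shows that no algorithm can guarantee to classify all neighbors with probability above 0.001.

## VI. CONCLUSION

This paper has determined, up to constants, the number of trust observations needed for exact NE seeking under impersonation with a fixed common gap. On a known network, this number is governed by the fractional expectation threshold of the cuts. On reliable networks, the independence from the population size sought in [1] is attainable over a class $\mathbb G(N,\Delta)$ exactly when $\Delta$ stays bounded. It is attained by decoding the aggregate rather than by classifying the neighbors. For unrestricted imbalance, the worst-case cost is $\Theta(\ln\ln N)$ on a known network and $\Theta(\ln N)$ with local knowledge.

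The upper bounds require players to know their legitimate neighbors by name, and they use messages and computation that may be exponential in $N$. Whether polynomial cost can attain the same bounds remains open.

## References

[1] K.-Y. Guo, Y.-W. Wang, X.-K. Liu, and Z.-W. Liu, "Fast distributed algorithm for aggregative games in malicious environment," arXiv:2511.22919, 2025.

[2] J. Koshal, A. Nedić, and U. V. Shanbhag, "Distributed algorithms for aggregative games on graphs," *Operations Research*, 2016.

[3] S. Gil, S. Kumar, M. Mazumder, D. Katabi, and D. Rus, "Guaranteeing spoof-resilient multi-robot networks," *Autonomous Robots*, 2017.

[4] M. Yemini, A. Nedić, A. Goldsmith, and S. Gil, "Characterizing trust and resilience in distributed consensus for cyberphysical systems," arXiv:2103.05464, 2021.

[5] O. E. Akgün, A. K. Dayı, S. Gil, and A. Nedić, "Learning trust over directed graphs in multiagent systems," arXiv:2212.02661, 2022.

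[6] A. K. Dayı, O. E. Akgün, S. Gil, M. Yemini, and A. Nedić, "Fast distributed optimization over directed graphs under malicious attacks using trust," arXiv:2407.06541, 2024.

[7] F. Mallmann-Trenn, M. Cavorsi, and S. Gil, "Crowd vetting: Rejecting adversaries via collaboration with application to multi-robot flocking," arXiv:2012.06291, 2020.

[8] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, 1982.

[9] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distributed Computing*, 1986.

[10] M. V. N. A. Kumar, P. R. Goundan, K. Srinathan, and C. Pandu Rangan, "On perfectly secure communication over arbitrary networks," *Proc. PODC*, 2002.

[11] P. Berman, K. Diks, and A. Pelc, "Reliable broadcasting in logarithmic time with Byzantine link failures," *J. Algorithms*, 1997.

[12] A. Maurer and S. Tixeuil, "Parameterizable Byzantine broadcast in loosely connected networks," arXiv:1301.3996, 2013.

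[13] A. Mallick and I. Chebolu, "What information survives authenticated Byzantine communication?" arXiv:2611.30473, 2026.

[14] M. Talagrand, "Are many small sets explicitly small?" *Proc. STOC*, 2010.

[15] J. Park and H. T. Pham, "A proof of the Kahn–Kalai conjecture," *J. Amer. Math. Soc.*, 2024; arXiv:2203.17207.

[16] C. Li, "On p-spread measures," arXiv:2609.08967, 2026.

[17] G. Grimmett, *The Random-Cluster Model*, Springer, 2006.

[18] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, 1986.
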